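\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sq}[1]{\|#1\|^2}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\avg}{avg}

\title{The Cost of Sampling Without Replacement\\ in Weakly Convex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condat and Richt\'arik showed that the PAGE algorithm, run on an average of $n$ functions that are $L$-smooth and $\tau$-weakly convex, becomes faster as $\tau$ decreases. We ask how much of this gain remains when the functions can only be read in passes, as under random reshuffling. For $L/n\le\tau\le L$ and initial gap $\Delta$, we prove that the optimal cost of reaching $\E\sq{\nabla f}\le\epsilon$ is $\min\{n\tau,\,n^{2/3}L^{2/3}\tau^{1/3}\}\Delta/\epsilon$, up to one factor $\log n$. For $\tau=Ln^{-a}$ with $\frac12\le a<1$, it is $\Theta(n\tau\Delta/(\epsilon\log n))$. The lower bound holds for all randomized algorithms and all orderings of the passes. The loss relative to PAGE with independent indices is not monotone in $\tau$: up to logarithms, it is $1$ at $\tau=L/n$, rises to $n^{1/4}$ at $\tau=L/\sqrt n$, and falls to $n^{1/6}$ at $\tau=L$.
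\end{abstract}

\section{Introduction}

Stochastic methods for finite sums are usually analyzed with independent indices, and usually implemented by sweeping through shuffled data. We study the difference for the problem
\begin{equation*}
\min_{x\in\mathcal X}\ f(x)\coloneqq\frac1n\sum_{i=1}^nf_i(x),
\end{equation*}
where $\mathcal X$ is a Euclidean space of arbitrary dimension. Starting from the origin, we look for a point $\tilde x$ with $\E\sq{\nabla f(\tilde x)}\le\epsilon$. Our assumptions are the following.
\begin{itemize}
\item Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.
\item Each $f_i$ is $\tau$-weakly convex for some $\tau\in(0,L]$, meaning that $f_i+\frac\tau2\sq\cdot$ is convex.
\item $f(0)-f^\star\le\Delta$, where $f^\star\coloneqq\inf f$.
\end{itemize}
We write $\theta\coloneqq\tau/L$ and $[n]\coloneqq\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant throughout.

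Condat and Richt\'arik \cite{cr} proved that on this class PAGE \cite{page} tolerates a stepsize of order $1/(L+\sqrt{nL\tau})$. Their argument rests on two facts. The squared increments of the gradient estimator are paid for by the decrease of its norm, and its error is a martingale between full gradients. The first fact holds for any indices. The second needs independence. This suggests our question: \emph{what is weak convexity worth when the indices are drawn without replacement?}

To include every method, we use the following model. A \emph{$T$-pass algorithm} makes $T$ passes, each of which visits every index exactly once. While visiting $i$, it may evaluate $f_i$ and $\nabla f_i$ at adaptively chosen points, and it cannot evaluate any other component. Memory, computation and randomization are unrestricted. The total number of evaluations is at most an arbitrary number $Q$ that does not depend on the dimension. The \emph{cost} is the number $nT$ of visits. A full gradient takes one pass. Passes must be completed, since reshuffling after each visit would restore independence.

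Our upper bounds use random reshuffling, in which each pass follows a fresh uniform permutation, and at most two gradients per visit. Our lower bound allows orders that are fixed, random, or chosen by the algorithm from its past observations.

\begin{algorithm}[t]
\caption{One epoch of PAGE without replacement (two passes)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} point $x^0$, stepsize $\gamma>0$, length $m\le n$
\STATE compute $g^0\coloneqq\nabla f(x^0)$ in a first pass; let $\pi$ be the order of the second pass
\FOR{$t=0,\dots,m-1$}
\STATE $x^{t+1}\coloneqq x^t-\gamma g^t$
\STATE $g^{t+1}\coloneqq g^t+\nabla f_{\pi_{t+1}}(x^{t+1})-\nabla f_{\pi_{t+1}}(x^t)$
\ENDFOR
\STATE finish the pass without evaluations and \textbf{return} $x^m$
\end{algorithmic}
\end{algorithm}

We show that the answer is governed by
\begin{equation*}
\lambda\coloneqq\min\Big\{\tau,\ \big(L^2\tau/n\big)^{1/3}\Big\}.
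\end{equation*}
For $\tau\ge L/n$ and small $\epsilon$, $\mathcal O(\lambda\Delta/\epsilon)$ passes suffice. When $\tau\ge L/\sqrt n$, this is achieved by Algorithm~\ref{alg}, which is PAGE with full gradients at fixed times, as in SARAH \cite{sarah}. For smaller $\tau$, it is achieved by a proximal method. Our main result is that every algorithm needs $\Omega(\lambda\Delta/(\epsilon\log n))$ passes.

\subsection{Existing Results}

With unrestricted access and $\tau=L$, SPIDER \cite{spider} and PAGE use $\mathcal O(n+\sqrt nL\Delta/\epsilon)$ gradients. Peng, Tang and Jia \cite{peng} recently proved that this is optimal for individually smooth components. For $\tau\ge L/n$, proximal methods use $\widetilde{\mathcal O}(n\tau\Delta/\epsilon)$ gradients \cite{lan}, while the lower bound of Zhou and Gu \cite{zhou} is $\Omega(L\Delta/\epsilon)$. Under a Polyak--{\L}ojasiewicz inequality with condition number $\kappa$, the analysis in \cite{cr} gives $\mathcal O((n+\kappa+\kappa\sqrt{n\theta})\log\epsilon^{-1})$.

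For shuffled variance-reduced methods on nonconvex sums, the best published bound that we know is $\mathcal O(nL\Delta/\epsilon)$ \cite{mal,med,adj}, which is the cost of gradient descent; see also \cite{bez}. Nguyen, Tran and Nguyen \cite{adj} ask whether shuffling can reach the rates of uniform sampling. Positive results exist under convexity: Shamir \cite{shamir} treats SVRG for least squares, and Nagaraj, Jain and Netrapalli \cite{njn} and Liu \cite{liu} treat SGD. Lower bounds such as \cite{safran} concern SGD itself. We know of no published lower bound that separates all pass-based algorithms from independent sampling.

Our proofs borrow several ideas. The upper bounds use SVRG \cite{svrg}, the gradient-norm term in the Lyapunov function of \cite{cr}, and the swap argument of \cite{hrs,njn}. The lower bound uses chains, random rotations and a bounded reparametrization, as in \cite{carmon,ws}. The fact that an accurate point must reveal the samples that produced it is familiar from adaptive data analysis \cite{hu}, and iterates that encode their samples appear in \cite{koren}. Correcting faults by majorities of three goes back to von Neumann \cite{vn}.

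\section{New Complexity Results}

We begin with Algorithm~\ref{alg}. After $t$ visits, the average of the remaining components differs from $f$ by a function of curvature $\mathcal O(tL/n)$. We end the epoch before this bias exceeds the variance, and measure progress by
\begin{equation*}
\Phi(x)\coloneqq f(x)-f^\star+2\gamma^2Lm\sq{\nabla f(x)}.
\end{equation*}

\begin{lemma}\label{lem:page}
Suppose that $\theta\ge n^{-1/2}$. Let $m=\lfloor(n^2\theta)^{1/3}\rfloor$ and $\gamma=(n\theta^2)^{-1/3}/(32L)$. Then $\gamma m\ge1/(64\lambda)$ and $2\gamma^2Lm\le1/(512\tau)$, and Algorithm~\ref{alg} satisfies
\begin{equation*}
\E\Phi(x^m)\le\Phi(x^0)-\frac\gamma2\sum_{t=0}^{m-1}\E\sq{\nabla f(x^t)}.
\end{equation*}
\end{lemma}

For smaller $\tau$, we use the map $\prox(y)\coloneqq\arg\min_x\{f(x)+\tau\sq{x-y}\}$. A constant number of passes turns out to simulate logarithmically many of its iterations.

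\begin{lemma}\label{lem:prox}
There is an absolute constant $N_0$ with the following property. Suppose that $N\coloneqq n\theta/3\ge N_0$, let $J\coloneqq\lfloor\frac14\log_{50}N\rfloor\ge1$, and let $y\in\mathcal X$.
\begin{enumerate}
\item[(i)] In $\mathcal O(\log(2/\theta))$ passes, one can compute $x$ with $\E f(x)\le f(y)$ and
\[\E\sq{\nabla f(x)}\le24\tau^2\sq{y-\prox(y)}\le24\tau\big(f(y)-f^\star\big).\]
\item[(ii)] In four passes, one can compute $y^+$ and $\tilde y$ with
\[\tau\,\E\sq{\tilde y-\prox(\tilde y)}\le\frac{10}J\big(f(y)-\E f(y^+)\big).\]
\end{enumerate}
\end{lemma}

\begin{theorem}[upper bound]\label{th:up}
Suppose that $\tau\ge L/n$ and $T\ge C\log(2/\theta)$. Under random reshuffling, there is a $T$-pass algorithm whose output satisfies
\begin{equation*}
\E\sq{\nabla f(\tilde x)}\le\frac{C\Delta}T\min\left\{\frac\tau{\log(2n\theta)},\ \Big(\frac{L^2\tau}n\Big)^{1/3}\right\}.
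\end{equation*}
\end{theorem}

\begin{proof}
After increasing $\tau$ by at most a constant factor, we may assume that $N\ge N_0$. Iterate the map $y\mapsto y^+$ of Lemma~\ref{lem:prox}(ii) $R$ times from the origin. Choose one of the $R$ points $\tilde y$ uniformly and apply part (i) to it. By telescoping, $\E\sq{\nabla f(\tilde x)}\le240\tau\Delta/(JR)$. Taking $R$ proportional to $T$ gives the first bound, which implies the second if $\theta<n^{-1/2}$.

If $\theta\ge n^{-1/2}$, apply part (i) at the origin. The resulting point has $\E\Phi\le2\Delta$. Run $R$ epochs of Algorithm~\ref{alg} from it, and output a uniformly chosen $x^t$, $t<m$, from a uniformly chosen epoch. Lemma~\ref{lem:page} gives $\E\sq{\nabla f(\tilde x)}\le4\Delta/(\gamma mR)\le256\lambda\Delta/R$.
\end{proof}

Our main result shows that neither branch can be improved by more than a logarithm.

\begin{theorem}[lower bound]\label{th:low}
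Let $\tau\in(0,L]$, $\Delta>0$ and $T\ge1$. For every randomized $T$-pass algorithm, with any rule for ordering the passes, there are functions $f_1,\dots,f_n$ satisfying our assumptions on which its output obeys
\begin{equation*}
\E\sq{\nabla f(\tilde x)}\ge\frac{c\,\lambda\Delta}{T\log n}.
\end{equation*}
\end{theorem}

Here is the idea, which also explains the exponents. The instance is a chain of $T$ blocks of curvature about $\lambda$. Each block has three parts.
\begin{itemize}
\item At the entrance, $s$ groups of components push the iterate in $s$ orthogonal directions. Each component adds a private signature to its push, and the algorithm cannot remove it. Weak convexity allows this if $s\lambda^2\lesssim L\tau$.
\item A circuit of depth $\mathcal O(\log n)$ forms tensor products, until each vector carries about $s$ signatures at once. This requires $\lambda\lesssim\tau$.
\item At the exit, a vector is passed on only by the components that signed it. They form a fraction at least of order $s/n$ of the sum, which suffices if $\lambda\lesssim Ls/n$.
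\end{itemize}
The components that can open the exit have already been visited, so the algorithm must wait for the next pass. Optimizing over $s$ gives $\lambda^3\lesssim L^2\tau/n$. The main difficulty is to keep the circuit free of approximate stationary points without revealing the signatures. We achieve this with forces that all lie in the positive semidefinite cone, so that they cannot cancel.

\begin{corollary}[complexity]\label{cor}
Suppose that $\tau\ge L/n$ and $\epsilon\le\lambda\Delta/\log^2n$. The least worst-case cost $\mathcal C$ at which a pass-based algorithm reaches $\E\sq{\nabla f(\tilde x)}\le\epsilon$ satisfies
\begin{equation*}
\frac c{\log n}\cdot\frac{n\lambda\Delta}\epsilon\le\mathcal C\le C\,\frac{n\lambda\Delta}\epsilon,\qquad n\lambda=\min\big\{n\tau,\ n^{2/3}L^{2/3}\tau^{1/3}\big\}.
\end{equation*}
If $\tau=Ln^{-a}$ for a fixed $a\in[\frac12,1)$, then $\mathcal C=\Theta\big(n\tau\Delta/(\epsilon\log n)\big)$, with constants depending only on $a$.
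\end{corollary}

This follows directly from the two theorems. In particular, the logarithm in Theorem~\ref{th:low} cannot be removed in general.

We now compare with independent indices, still for $\tau\ge L/n$. Run PAGE with full-gradient probability $1/n$, $g^0=\nabla f(x^0)$ and $\gamma=1/(3\sqrt{nL\tau})$. By \cite[Theorem 2.3]{cr}, a uniformly chosen iterate among the first $R$ satisfies
\begin{equation*}
\E\sq{\nabla f(\tilde x)}\le\frac3{\gamma R}\Big(f(x^0)-f^\star+\frac{\sq{\nabla f(x^0)}}{18\tau}\Big).
\end{equation*}
If $x^0$ comes from Lemma~\ref{lem:prox}(i), the parenthesis is $\mathcal O(\Delta)$ in expectation. The expected number of gradients is then $\mathcal O(n\log(2/\theta)+\sqrt{nL\tau}\,\Delta/\epsilon)$. For small $\epsilon$, every pass-based algorithm therefore loses a factor
\begin{equation*}
\Omega\Big(\min\big\{(n\theta)^{1/2},\,(n/\theta)^{1/6}\big\}\big/\log n\Big)
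\end{equation*}
relative to PAGE. The table lists the costs in units of $L\Delta/\epsilon$, without logarithms.
\begin{center}
\begin{tabular}{l|ccc}
 & $\tau=L/n$ & $\tau=L/\sqrt n$ & $\tau=L$\\\hline
PAGE with independent indices & $1$ & $n^{1/4}$ & $n^{1/2}$\\
best pass-based algorithm & $1$ & $n^{1/2}$ & $n^{2/3}$\\
ratio & $1$ & $n^{1/4}$ & $n^{1/6}$
\end{tabular}
\end{center}
Since PAGE is optimal at $\tau=L$ \cite{peng}, sampling without replacement has a polynomially larger relative cost at $\tau=L/\sqrt n$ than on general nonconvex sums.

\section{Conclusion}

We determined the cost of finding stationary points of weakly convex sums by passes over the data, for all $\tau\in[L/n,L]$ and up to one logarithmic factor. There is a transition at $\tau=L/\sqrt n$. Below it, no method improves on the proximal point rate $n\tau\Delta/\epsilon$ by more than a logarithm, so the polynomial advantage of PAGE is due entirely to independent sampling. Above it, PAGE with shortened epochs is nearly optimal.

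The factor $\log n$ remains open for $\tau\gg L/\sqrt n$ and for $\tau$ close to $L/n$. Our hard instance has very large dimension, and our model excludes algorithms that keep earlier components available for evaluation. We make no claim about fixed dimension or about such buffers.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:page}}

Let $\eta\coloneqq\gamma L$ and $c_0\coloneqq1/32$. The parameters satisfy
\begin{equation}\label{eq:par}
\eta\le c_0,\qquad\eta^2\theta m\le c_0^2,\qquad\eta m^2/n\le c_0.
\end{equation}
The second inequality and $m\ge\frac12(n^2\theta)^{1/3}$ give the two stated bounds on the parameters. Define $d_i^t\coloneqq\nabla f_i(x^{t+1})-\nabla f_i(x^t)$, $d^t\coloneqq d^t_{\pi_{t+1}}$, $e^t\coloneqq g^t-\nabla f(x^t)$ and $\Sigma\coloneqq\sum_{t<m}\E\sq{g^t}$.

\textbf{First}, we bound the increments. By \cite[Lemma 2.1]{cr},
\[\sq{d^t}\le(L-\tau)\langle d^t,x^{t+1}-x^t\rangle+L\tau\sq{x^{t+1}-x^t}.\]
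The inner product equals $\frac\gamma2(\sq{g^t}-\sq{g^{t+1}}+\sq{d^t})$. Summing over $t$ gives
\begin{equation}\label{eq:inc}
\sum_{t<m}\E\sq{d^t}\le\eta\sq{g^0}+2\eta^2\theta\,\Sigma.
\end{equation}

\textbf{Second}, we bound the error. Let $\bar d^t$ be the average of $d_i^t$ over all $i$, and $\hat d^t$ its average over the $n-t$ unvisited indices. Then $\hat d^t$ is the conditional mean of $d^t$, and $\|\hat d^t-\bar d^t\|\le2\eta\frac tn\|g^t\|$. Write
\[e^t=\sum_{r<t}(d^r-\hat d^r)+\sum_{r<t}(\hat d^r-\bar d^r).\]
The first sum is a martingale, whose second moment is bounded by \eqref{eq:inc}. By Cauchy--Schwarz, the second moment of the second sum is at most $4\eta^2m^3\Sigma/(3n^2)$. With \eqref{eq:par}, we get
\begin{equation}\label{eq:err}
\E\sq{e^t}\le2\eta\sq{g^0}+7c_0^2\,\Sigma/m\qquad(t\le m).
\end{equation}

\textbf{Third}, we bound the last gradient. The map $\mathrm{Id}-\gamma\nabla f_i$ is $(1+\gamma\tau)$-Lipschitz, so $\sq{g^{t+1}}\le(1+3\gamma\tau)\sq{g^t}$. Hence $\E\sq{g^m}\le\E\sq{g^t}+3\gamma\tau\Sigma$ for every $t<m$. Averaging over $t$ and using \eqref{eq:err},
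\[\E\sq{\nabla f(x^m)}\le4\eta\sq{g^0}+\big(2+14c_0^2+6\eta\theta m\big)\Sigma/m.\]

Finally, smoothness gives $f(x^{t+1})\le f(x^t)-\frac\gamma2\sq{\nabla f(x^t)}+\frac\gamma2\sq{e^t}-\frac\gamma4\sq{g^t}$. We sum this over $t$ and add $2\gamma\eta m$ times the previous display:
\begin{align*}
\E\Phi(x^m)\le{}&f(x^0)-f^\star-\frac\gamma2\sum_{t<m}\E\sq{\nabla f(x^t)}+\gamma\eta m(1+8\eta)\sq{g^0}\\
&+\gamma\Sigma\Big(-\frac14+\frac72c_0^2+4\eta+28c_0^2\eta+12\eta^2\theta m\Big).
\end{align*}
By \eqref{eq:par}, the last parenthesis is negative and $1+8\eta\le2$.\qed

\subsection{Proof of Lemma~\ref{lem:prox}}

Let $\ell\coloneqq3L$, so that $N=n\tau/\ell$, and let $\gamma\coloneqq1/(\ell\sqrt N)$. Fix a center $v$. The functions $\phi_i\coloneqq f_i+\tau\sq{\cdot-v}$ are $\tau$-strongly convex and $\ell$-smooth, and their average $\phi$ is minimized at $x^*\coloneqq\prox(v)$. Define
\[D_i(x)\coloneqq\phi_i(x)-\phi_i(x^*)-\langle\nabla\phi_i(x^*),x-x^*\rangle,\qquad\zeta_i\coloneqq\nabla f_i-\nabla f.\]
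The average of the $D_i$ is $D\coloneqq\phi-\phi(x^*)$. We have $\sq{\nabla D_i}\le2\ell D_i$ and $\nabla\phi_i=\nabla D_i+\zeta_i(x^*)$. Since $\zeta_i(y)-\zeta_i(x^*)$ is the centered version of $\nabla D_i(y)$,
\begin{equation}\label{eq:var}
\frac1n\sum_i\sq{\zeta_i(y)-\zeta_i(x^*)}\le2\ell D(y).
\end{equation}

\textbf{A segment of a pass.} Let $b_i$ be fixed vectors with mean zero and mean square at most $\sigma^2$. Let $t_0+m\le\lceil n/2\rceil$, and let $x^{t_0}$ and $e$ depend only on $\pi_1,\dots,\pi_{t_0}$. For $t_0<t\le t_0+m$, consider
\[x^t=x^{t-1}-\gamma\big(\nabla D_{\pi_t}(x^{t-1})+b_{\pi_t}+e\big),\qquad\mu_t\coloneqq\E D_{\pi_t}(x^{t-1}).\]
We claim that the average $\bar\mu$ of the $\mu_t$ satisfies
\begin{equation}\label{eq:seg}
\bar\mu\le\frac1{\sqrt N}\Big(\frac{n\tau}m\E\sq{x^{t_0}-x^*}+\frac{8\sigma^2}\ell\Big)+\frac6\tau\E\sq e.
\end{equation}
Indeed, $\langle\nabla D_i(x),x-x^*\rangle\ge D_i(x)+\sq{\nabla D_i(x)}/(2\ell)$ and $\gamma\ell\le\frac12$ imply
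\[\sq{x^t-x^*}\le\sq{x^{t-1}-x^*}-2\gamma D_{\pi_t}(x^{t-1})-2\gamma\langle b_{\pi_t}+e,x^{t-1}-x^*\rangle+2\gamma^2\sq{b_{\pi_t}+e}.\]
The conditional mean $\bar b$ of $b_{\pi_t}$ is the average over a uniform subset of size at least $n/2$, so $\E\sq{\bar b}\le2\sigma^2/n$. By Young's inequality and strong convexity,
\[2|\langle\bar b+e,x^{t-1}-x^*\rangle|\le D_{\pi_t}(x^{t-1})+\tfrac2\tau\sq{\bar b+e}.\]
Taking expectations and telescoping proves \eqref{eq:seg}.

\textbf{An SVRG epoch.} From a point $y$, compute $\nabla f(y)$ in one pass. In a second pass, make $m=\lceil n/2\rceil$ steps from $x^0=y$ with the directions $G_i(x)\coloneqq\nabla\phi_i(x)-\zeta_i(y)$. Return the average $\bar x$ of $x^0,\dots,x^{m-1}$. This is a segment with $e=0$ and $b_i=\zeta_i(x^*)-\zeta_i(y)$. By \eqref{eq:var} and \eqref{eq:seg}, $\bar\mu\le20D(y)/\sqrt N$.

It remains to account for the visited components. For $r\ge t$, we have $\E D_{\pi_r}(x^{t-1})=\mu_t$. For $r<t$, let $x'$ be iterate $t-1$ of the run in which $\pi_r$ and $\pi_t$ are swapped. Then $\E D_{\pi_r}(x')=\mu_t$. The maps $\mathrm{Id}-\gamma G_i$ are nonexpansive, so
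\[\E\sq{x^{t-1}-x'}\le\gamma^2\E\sq{G_{\pi_r}(x^{r-1})-G_{\pi_t}(x^{r-1})}\le16\gamma^2\ell\big(\mu_r+D(y)\big).\]
We use $D_i(x)\le2D_i(x')+\ell\sq{x-x'}$ and average over $r$ and $t$. For large $N_0$, convexity gives
\begin{equation}\label{eq:svrg}
\E D(\bar x)\le2\bar\mu+\frac{16}N\big(\bar\mu+D(y)\big)\le\alpha D(y),\qquad\alpha\coloneqq\frac{50}{\sqrt N}\le\frac12.
\end{equation}

\textbf{Part (i).} Keep the center $v=y$ and run $\lceil2\log_2(\ell/\tau)\rceil$ successive SVRG epochs from $y$. The result satisfies $\E f(x)\le\E\phi(x)\le f(y)$ and
\[\E D(x)\le(\tau/\ell)^2D(y)\le\tau^2\sq{y-x^*}/(2\ell).\]
Since $\nabla f(x)=\nabla\phi(x)-2\tau(x-y)$, we also have $\sq{\nabla f(x)}\le(4\ell+32\tau)D(x)+16\tau^2\sq{y-x^*}$. Together with $\tau\le\ell/3$ and $\tau\sq{y-x^*}\le f(y)-f(x^*)$, this proves (i).

\textbf{Part (ii).} Consider the deterministic sequence $p^0=y$, $p^j=\prox(p^{j-1})$. Let $\delta_j\coloneqq f(p^{j-1})-f(p^j)$ and $\delta\coloneqq\sum_{j=1}^J\delta_j$. For the center $p^{j-1}$, we have $\delta_j=D(p^{j-1})+\tau\sq{p^j-p^{j-1}}$. Hence \eqref{eq:var} and Cauchy--Schwarz give, for $j\le J$,
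\[\frac1n\sum_i\sq{\zeta_i(p^j)-\zeta_i(y)}\le2\ell J\delta,\qquad\tau\sq{p^j-y}\le J\delta.\]

Compute $\nabla f(y)$ in one pass and set $\tilde p^0=y$. In a second pass, use $J$ consecutive segments of length $m=\lfloor n/(2J)\rfloor\ge n/(4J)$. Segment $j$ starts at $\tilde p^{j-1}$ and uses the directions $\nabla f_i(x)-\zeta_i(y)+2\tau(x-\tilde p^{j-1})$. Let $\tilde p^j$ be the average of its first $m$ points.

We apply \eqref{eq:seg} with the center $p^{j-1}$, $b_i=\zeta_i(p^j)-\zeta_i(y)$ and $e=2\tau(p^{j-1}-\tilde p^{j-1})$. By strong convexity, $\varepsilon_j\coloneqq\tau\E\sq{\tilde p^j-p^j}$ is at most $2\bar\mu$. Since $8J\le\sqrt N$ for large $N_0$, we obtain
\[\varepsilon_j\le50\varepsilon_{j-1}+\frac{48J\delta}{\sqrt N},\qquad\text{hence}\qquad\varepsilon_j\le\frac{50^JJ\delta}{\sqrt N}\le\frac{J\delta}{N^{1/4}}\le\frac\delta{8J}.\]

Let $y^+$ be the result of one SVRG epoch from $y$ with center $\tilde p^J$. Given $\tilde p^J$, \eqref{eq:svrg} bounds the mean of $f(y^+)$ by $(1-\alpha)\phi(p^J)+\alpha\phi(y)$. Thus, for large $N_0$,
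\[\E f(y^+)\le f(y)-\delta+2\varepsilon_J+\alpha(2J+1)\delta\le f(y)-\delta/2.\]
Let $\tilde y$ be uniform among $\tilde p^0,\dots,\tilde p^{J-1}$. The map $\prox$ is $2$-Lipschitz, because $\nabla f+2\tau\,\mathrm{Id}$ is $\tau$-strongly monotone. Therefore $\|\tilde p^j-\prox(\tilde p^j)\|\le\|p^j-p^{j+1}\|+3\|\tilde p^j-p^j\|$, which gives $\tau\E\sq{\tilde y-\prox(\tilde y)}\le5\delta/J$. This proves (ii).\qed

\subsection{The Hard Instance}\label{sec:hard}

Fix $\omega\in[1,n^{1/3}]$. Let $s\coloneqq\lceil\sqrt{n\omega}\rceil$ and $q\coloneqq\lfloor n/(2s)\rfloor$. Choose disjoint groups $I_1,\dots,I_s\subset[n]$ of size $q$. Their union $I$ satisfies $n/4\le|I|\le n/2$. Let $k\ge2$ be the power of two in $(s/288,s/144]$. Set $h_0\coloneqq\lceil\log_4q\rceil$ and $h\coloneqq h_0+\log_2k=\mathcal O(\log n)$. We write $\avg$ for a uniform average.

\textbf{Nodes.} Let $\mathcal N_0\coloneqq[s]$. A node of level $l\ge1$ is a triple $\nu=(\nu_1,\nu_2,\nu_3)$ of nodes of level $l-1$, called its children:
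\[\mathcal N_l\coloneqq\{(\nu,\nu,\nu):\nu\in\mathcal N_{l-1}\}\quad(1\le l\le h_0),\qquad\mathcal N_l\coloneqq\mathcal N_{l-1}^3\quad(h_0<l\le h).\]
In both cases, each child of a uniform node is uniform. Nodes of level $h_0$ correspond to groups. A uniform node of level $h$ is thus a ternary tree of depth $\log_2k$ whose leaves have independent uniform labels in $[s]$.

A \emph{pruning} of this tree keeps two of the three children, recursively from the root. There are $3^{k-1}$ prunings, each with $k$ leaves. Let $\mathcal G\subset\mathcal N_h$ be the set of nodes all of whose prunings have more than $k/2$ distinct labels. A given pruning fails only if $k/2$ of its leaves repeat an earlier label. This has probability at most $2^k(k/s)^{k/2}\le6^{-k}$. Hence $|\mathcal G|\ge\frac34|\mathcal N_h|$.

\textbf{Spaces.} Take orthonormal vectors $v_g$, $g\in[s]$, and $w_j$, $j\in I$. For $j\in I_g$, let $a_j\coloneqq v_g+w_j$. For $S\subset I$, define recursively
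\[Y_g(S)\coloneqq\operatorname{span}\{a_j:j\in S\cap I_g\},\qquad Y_\nu(S)\coloneqq\bigoplus_{1\le a<b\le3}\Sym\big(Y_{\nu_a}(S)\otimes Y_{\nu_b}(S)\big).\]
Here $\Sym(Z)\subset Z\otimes Z$ is the space of symmetric operators on $Z$, with the Frobenius norm. These spaces increase with $S$, and we write $Y_\nu\coloneqq Y_\nu(I)$. Above level $0$, an element $y\in Y_\nu$ is a block-diagonal symmetric operator, with spectral decomposition $y=y_+-y_-$ into positive semidefinite parts. If $y\in Y_\nu(S)$, then $y_\pm\in Y_\nu(S)$.

Let $P_{j,\nu}$ be the orthogonal projector of $Y_\nu$ onto the orthogonal complement of $Y_\nu(I\setminus\{j\})$.

\begin{lemma}\label{lem:gate}
For every $\nu\in\mathcal G$, we have $\sum_{j\in I}P_{j,\nu}\succeq\frac k4\,\mathrm{Id}$.
\end{lemma}

\begin{proof}
Replace each $\Sym(Z)$ by $Z\otimes Z$ and distribute the products over the sums. This embeds $Y_\nu$ isometrically in an orthogonal sum of tensor products of the spaces $Y_g$. At level $h_0$, each summand consists of $4^{h_0}\ge q$ factors $Y_g$. By induction, each summand at level $h$ contains such a product for every leaf of some pruning. So in each summand, more than $k/2$ groups contribute at least $q$ factors.

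Expand all tensors in words over the letters $v_g,w_j$. Let $\Pi_j$ be the coordinate projector onto the words containing $w_j$. It vanishes on $Y_\nu(I\setminus\{j\})$, so $\|\Pi_jy\|\le\|P_{j,\nu}y\|$ for $y\in Y_\nu$.

For $x=\sum_j\alpha_ja_j\in Y_g$, we have $\sq x=(\sum_j\alpha_j)^2+\sum_j\alpha_j^2\ge(1+1/q)\langle v_g,x\rangle^2$. Consider a tensor $y$ in a summand with at least $q$ factors $Y_g$. The words having $v_g$ in all these positions carry at most a fraction $(1+1/q)^{-q}\le\frac12$ of $\sq y$. Hence $\sum_{j\in I_g}\sq{\Pi_jy}\ge\frac12\sq y$. We conclude by adding over the groups and the summands.
\end{proof}

\textbf{Variables.} A \emph{block} consists of a vector $y_\nu\in Y_\nu$ for each node, and a vector $z_\nu\in Y_\nu$ for each $\nu\in\mathcal G$. We write $y_{(l)}\coloneqq(y_\nu)_{\nu\in\mathcal N_l}$. The squared norm of a block is $\sum_l\sq{y_{(l)}}+\sq z$, where
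\[\sq{y_{(l)}}\coloneqq\avg_{\nu\in\mathcal N_l}\sq{y_\nu},\qquad\sq z\coloneqq\frac1{|\mathcal N_h|}\sum_{\nu\in\mathcal G}\sq{z_\nu}.\]
The space $\mathcal Y$ is the orthogonal sum of $T$ blocks, with elements $u=(y^t,z^t)_{t\in[T]}$. All gradients refer to this inner product.

\textbf{Functions.} Let $K\coloneqq136$ and define
\begin{gather*}
\rho(y)\coloneqq\frac y{\sqrt{1+\sq y}},\qquad\chi(z)\coloneqq\frac{\sq z}{1+\sq z},\\
U(y)\coloneqq\tfrac12\sq{y_-}-\tfrac12\sq{y_+}+\big(\|y_+\|-1\big)_+^2.
\end{gather*}
Each term of $U$ is a multiple of the squared distance to a convex set, so $U$ is $C$-smooth. Also $U\ge-1$, and $\nabla U(y)$ is a linear combination of $y_+$ and $y_-$, equal to $-(y_++y_-)$ when $\|y\|\le1$.

For a node $\nu$ above level $0$, let $\psi_{ab}\coloneqq\rho(y_{\nu_a})\otimes\rho(y_{\nu_b})$ and
\[\Gamma_\nu\coloneqq(\psi_{ab}\otimes\psi_{ab})_{a<b}\in Y_\nu,\qquad\Lambda_\nu\coloneqq\langle\Gamma_\nu,\rho(y_\nu)\rangle.\]
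The operator $\Gamma_\nu$ is positive semidefinite and has norm at most $\sqrt3$. Let $\chi^1\coloneqq1$, and $\chi^t\coloneqq\chi(z^{t-1})$ for $t>1$. For $j\in I_g$, let $\xi_j^t\coloneqq\langle a_j,y_g^t\rangle$. The entrance, circuit and exit of block $t$ are
\begin{align*}
A_j^t&\coloneqq-\chi^t\,\omega\sin(\xi_j^t/\omega)+(\xi_j^t)^2/\omega,\\
H^t&\coloneqq\tfrac12\sq{y^t_{(0)}}+\sum_{l=1}^h\avg_{\nu\in\mathcal N_l}\big(KU(y_\nu^t)-\Lambda_\nu^t\big),\\
B_j^t&\coloneqq\frac{2K|I|}{k|\mathcal N_h|}\sum_{\nu\in\mathcal G}\sq{P_{j,\nu}(z_\nu^t-y_\nu^t)}.
\end{align*}
The components are
\[F_j\coloneqq\frac n{|I|}\sum_t(A_j^t+B_j^t)\quad(j\in I),\qquad F_i\coloneqq\frac n{n-|I|}\sum_tH^t\quad(i\notin I).\]
Their average is $F=\sum_t\big(H^t+\avg_{j\in I}(A_j^t+B_j^t)\big)$.

\begin{lemma}\label{lem:reg}
Each $F_i$ is $C\omega$-weakly convex and $C\sqrt{n/\omega}$-smooth. Moreover, $F(0)-\inf F\le CT\log n$, and $F$ is the sum of a positive definite quadratic form and a Lipschitz function.
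\end{lemma}

\begin{proof}
The map $\rho$ and its first two derivatives are bounded by absolute constants. So $\Lambda_\nu$ is $C$-Lipschitz and $C$-smooth in its four arguments. Since children of uniform nodes are uniform, $H^t$ is $C$-smooth. The function $B_j^t$ is convex and $Cn/s$-smooth.

The second derivative of $A_j^t$ in a direction $(\dot z,\dot\xi)$ is
\[-\nabla^2\chi[\dot z,\dot z]\,\omega\sin(\xi/\omega)-2\langle\nabla\chi,\dot z\rangle\cos(\xi/\omega)\,\dot\xi+\big(2+\chi\sin(\xi/\omega)\big)\dot\xi^2/\omega.\]
As $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le2$, it lies between $-3\omega\sq{\dot z}$ and $3\omega\sq{\dot z}+4\dot\xi^2/\omega$. Here $\dot\xi^2\le2s\sq{\dot y_{(0)}}$. The first claim follows because $\omega$, $s/\omega$ and $n/s$ are all $\mathcal O(\sqrt{n/\omega})$.

We have $F(0)=0$. Since $\avg_jA_j^t\ge-\sqrt2\|y_{(0)}^t\|$, each block contributes at least $-1-h(K+2)$ to $F$. For the last claim, note that $U-\frac12\sq\cdot$, the $\Lambda_\nu$ and the sine terms are Lipschitz. The remaining quadratic form is positive definite by Lemma~\ref{lem:gate}.
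\end{proof}

For $t\in[T]$ and $S'\subset S\subset I$, define a subspace $E(t,S,S')\subset\mathcal Y$ as follows. Blocks before $t$ are unrestricted, and blocks after $t$ are zero. In block $t$, we require $y_g\in Y_g(S)$ at level $0$, $y_\nu\in Y_\nu(S')$ at higher levels, and $z=0$.

\begin{lemma}\label{lem:inv}
If $i\notin I$, then $\nabla F_i$ maps $E(t,S,S)$ into itself. If $j\in I\setminus S$, then $\nabla F_j$ maps $E(t,S\cup\{j\},S)$ into itself.
\end{lemma}

\begin{proof}
All terms belonging to later blocks have zero gradient on these subspaces, because $\chi(0)=0$ and $\nabla\chi(0)=0$. Terms belonging to earlier blocks involve only unrestricted variables.

Consider $H^t$ on $E(t,S,S)$. Both $\nabla U(y_\nu)$ and $\Gamma_\nu$ lie in $Y_\nu(S)$. The Jacobian $\rho'(y)$ preserves every subspace containing $y$. The derivative of $\Lambda_\nu$ with respect to $\rho(y_{\nu_a})$ is a sum of contractions of tensors in $Y_{\nu_a}(S)\otimes Y_{\nu_b}(S)$, $b\neq a$, so it lies in $Y_{\nu_a}(S)$. This proves the first claim.

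For the second, $\nabla A_j^t$ has components only along $a_j$ at level $0$ and in block $t-1$. Also $\nabla B_j^t=0$, since $z_\nu^t=0$ and $y_\nu^t\in Y_\nu(S)\subset\ker P_{j,\nu}$.
\end{proof}

\begin{lemma}\label{lem:grad}
There is an absolute constant $\varepsilon_0\in(0,1)$ such that $\|\nabla F(u)\|\le\varepsilon_0$ implies $\|z^T\|\ge\frac14$.
\end{lemma}

\begin{proof}
Let $r_0\coloneqq1/700$, $\vartheta\coloneqq r_0^4/8$ and $\varepsilon_0\coloneqq\vartheta/5$. We work in one block and omit its index. Let $G_\nu$ and $G'_\nu$ be the components of $\nabla F(u)$ along $y_\nu$ and $z_\nu$, with $G'_\nu\coloneqq0$ for $\nu\notin\mathcal G$.

The partial gradient of $\Lambda_\nu$ with respect to its $a$-th child has norm at most $4\|\rho(y_{\nu_a})\|$. A node of level $l<h$ occurs $3|\mathcal N_{l+1}|/|\mathcal N_l|$ times as a child. Given the normalization of the norms, the total contribution $p_\nu$ of its parents to $G_\nu$ satisfies
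\begin{equation}\label{eq:parents}
\|p_\nu\|\le12\min\{1,\|y_\nu\|\}.
\end{equation}

\textbf{First}, consider the entrance. For $g\in[s]$,
\begin{equation}\label{eq:g0}
G_g=y_g+\avg_{j\in I_g}\big(2\xi_j/\omega-\chi\cos(\xi_j/\omega)\big)a_j+p_g.
\end{equation}
Taking the inner product with $y_g$ gives $\|y_g\|\le\|G_g\|+\sqrt2+12$. Thus $\|y_{(0)}\|\le15$ in every block.

\textbf{Second}, consider the exit. The entrance of the next block contributes $-\beta z$ to the gradient, for a scalar $\beta$ with $|\beta|\le2\sqrt2\cdot15\le43$. In the last block, $\beta=0$. For $\nu\in\mathcal G$, Lemma~\ref{lem:gate} gives
\[G'_\nu=M_\nu(z_\nu-y_\nu)-\beta z_\nu,\qquad M_\nu\coloneqq\frac{4K}k\sum_{j\in I}P_{j,\nu}\succeq K\,\mathrm{Id}.\]
It follows that $(K-43)\|z_\nu-y_\nu\|\le43\|y_\nu\|+\|G'_\nu\|$, and hence
\begin{equation}\label{eq:exit}
\|z_\nu-y_\nu\|\le\tfrac12\|y_\nu\|+\tfrac1{86}\|G'_\nu\|,\qquad\|M_\nu(z_\nu-y_\nu)\|\le65\|y_\nu\|+2\|G'_\nu\|.
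\end{equation}

\textbf{Third}, suppose that $\chi\ge1/17$ in this block. Call a node \emph{active} if $\|y_\nu\|\ge r_0$ at level $0$, or $\|y_\nu\|\ge1$ at a higher level. Call it \emph{faulty} if $\|G_\nu\|+2\|G'_\nu\|\ge\vartheta$. Since $\|\avg_{j\in I_g}a_j\|\ge1$, equations \eqref{eq:parents} and \eqref{eq:g0} give $\|G_g\|\ge\frac1{17}-19\|y_g\|$. So every inactive node of level $0$ is faulty.

Now let $\nu$ be an inactive node with at least two active children, counted with multiplicity. Write $y\coloneqq y_\nu$. Then $\|\Gamma_\nu\|\ge r_0^4/4$, and $\|(\rho'(y)-\mathrm{Id})\Gamma_\nu\|\le\frac32\sqrt3\,\sq y\le3\|y\|$. Using \eqref{eq:parents} below level $h$ and \eqref{eq:exit} at level $h$, we obtain
\[\big\|G_\nu+K(y_++y_-)+\Gamma_\nu\big\|\le68\|y\|+2\|G'_\nu\|.\]
The operators $K(y_++y_-)$ and $\Gamma_\nu$ are positive semidefinite, so their inner product is nonnegative. The norm of their sum is therefore at least $\frac12(K\|y\|+\|\Gamma_\nu\|)\ge68\|y\|+\vartheta$. Hence $\nu$ is faulty.

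\textbf{Finally}, let $\phi_l$ and $\iota_l$ be the fractions of faulty and inactive nodes at level $l$. By Markov's inequality, $\sum_l\phi_l\le5\varepsilon_0^2/\vartheta^2=\frac15$. The previous step shows that
\[\iota_0\le\phi_0,\qquad\iota_l\le\iota_{l-1}+\phi_l\quad(1\le l\le h_0),\qquad\iota_l\le3\iota_{l-1}^2+\phi_l\quad(l>h_0).\]
By induction, $\iota_l\le\phi_0+\dots+\phi_l\le\frac15$. So at least half of the nodes of level $h$ are active and belong to $\mathcal G$. By \eqref{eq:exit}, $\|z\|\ge\frac1{2\sqrt2}-\frac{\varepsilon_0}{86}\ge\frac14$. Then $\chi(z)\ge1/17$, and the argument applies to the next block. Since $\chi^1=1$, the lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

Lemma~\ref{lem:inv} controls the gradients only on exact subspaces. To handle arbitrary queries, we make the functions constant in the normal directions near these subspaces. They are not coordinate subspaces of a common orthonormal basis, so coordinatewise thresholding does not apply. We use the following substitute, where $P_E$ is the orthogonal projector onto $E$.

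\begin{lemma}\label{lem:body}
Let $\mathcal E$ be a finite family of subspaces of $\mathcal Y$, and let $\eta>0$. There are $\delta>0$ and a compact convex set $\mathcal B\ni0$, contained in the ball of radius $\eta$, such that
\[P_Eb+e\in\mathcal B\qquad\text{whenever }E\in\mathcal E,\ b\in\mathcal B,\ e\perp E,\ \|e\|\le\delta.\]
\end{lemma}

\begin{proof}
We may assume that $\eta=1$, that $\mathcal Y\in\mathcal E$, and that $\mathcal E$ is closed under intersections. By compactness, there is $\sigma\in(0,\frac12)$ such that $\sq{P_{E'}p}\le(1-2\sigma)\sq p$ for all $E,E'\in\mathcal E$ and all $p\in E$ orthogonal to $E\cap E'$. Define
\[\mathcal B\coloneqq\{b:\ \sq{P_Eb}\le1-\sigma^{\dim E}\text{ for all }E\in\mathcal E\}.\]
We check the constraint indexed by $E'$ at the point $P_Eb+e$. If $E'\subset E$, then $P_{E'}(P_Eb+e)=P_{E'}b$, so it holds. Otherwise, $E''\coloneqq E\cap E'$ has smaller dimension than $E'$. Splitting $P_Eb$ along $E''$ and its orthogonal complement gives
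\[\sq{P_{E'}P_Eb}\le2\sigma\sq{P_{E''}b}+(1-2\sigma)\sq{P_Eb}\le1-2\sigma^{1+\dim E''}\le1-2\sigma^{\dim E'}.\]
This leaves a uniform slack, which absorbs $e$ if $\delta$ is small.
\end{proof}

\textbf{Flattening.} Take the instance of Section~\ref{sec:hard} with $\omega\coloneqq\tau/\lambda=\max\{1,(n\theta^2)^{1/3}\}$. Let $\tau_0=C\omega$ and $L_0=C\sqrt{n/\omega}$ be its constants from Lemma~\ref{lem:reg}. By that lemma, there is $R_0>0$ such that the radial derivative of $F$ is at least $2$ on the sphere of radius $R_0$. Apply Lemma~\ref{lem:body} to all the subspaces $E(t,S,S')$, with
\[(L_0+2\tau_0)\eta\le\min\{\varepsilon_0/2,\,1/R_0\}.\]
We may take $\delta\le\frac14$.

The functions $\varphi_0\coloneqq\frac{\tau_0}2\sq\cdot$ and $\varphi_i\coloneqq F_i+\varphi_0$, $i\in[n]$, are convex and smooth. Let $W_0\coloneqq\tau_0R_0$. For $i\in[n]$, choose $W_i$ larger than $\|\nabla\varphi_i\|$ on the ball of radius $R_0+\eta$. Define
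\[\tilde\varphi_i(u)\coloneqq\min_w\big\{\varphi_i(w)+W_i\dist(u-w,\mathcal B)\big\}\quad(0\le i\le n),\qquad\tilde F_i\coloneqq\tilde\varphi_i-\tilde\varphi_0,\]
and let $\tilde F$ be the average of $\tilde F_1,\dots,\tilde F_n$. These functions have three properties.

(a) The conjugate of $\tilde\varphi_i$ is $\varphi_i^*$ plus a convex function. So $\tilde\varphi_i$ is convex with the same smoothness constant as $\varphi_i$, and it is $W_i$-Lipschitz. Hence each $\tilde F_i$ is $\tau_0$-weakly convex, $(L_0+\tau_0)$-smooth, and $W$-Lipschitz for some finite $W$.

(b) For $\|u\|\le R_0$, the choice of $W_i$ ensures that $\tilde\varphi_i(u)=\min_{b\in\mathcal B}\varphi_i(u-b)$, with gradient $\nabla\varphi_i(u-b)$ at a minimizer $b$. On this ball, therefore, $\|\nabla\tilde F-\nabla F\|\le\min\{\varepsilon_0/2,1/R_0\}$. The radial derivative of $\avg_{i\in[n]}\tilde\varphi_i$ is at least $\tau_0R_0+1$ at radius $R_0$, and remains so beyond it by convexity. As $\tilde\varphi_0$ is $\tau_0R_0$-Lipschitz, the radial derivative of $\tilde F$ is at least $1$ for $\|u\|\ge R_0$. In particular, $\tilde F(0)-\inf\tilde F\le F(0)-\inf F+1$.

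(c) Let $i$ and $E$ be a pair from Lemma~\ref{lem:inv}. Then $\nabla\varphi_i(E)\subset E$, so $\varphi_i(w)\ge\varphi_i(P_Ew)$ by convexity. For $u=p+e$ with $p\in E$ and $e\perp E$, it follows that
\[\tilde\varphi_i(u)\ge\min_{w\in E}\big\{\varphi_i(w)+W_i\dist(p-w,P_E\mathcal B)\big\}.\]
If $\|e\|\le\delta$, equality holds, because $P_E\mathcal B+e\subset\mathcal B$. The same is true of $\tilde\varphi_0$. Thus
\begin{equation}\label{eq:flat}
\tilde F_i(u)=\tilde F_i(P_Eu)\qquad\text{whenever }\dist(u,E)\le\delta.
\end{equation}

\textbf{Embedding.} Let $R\coloneqq\max\{2R_0,W+1\}$. Let $\Theta_R:\mathbb R^d\to\mathbb R^d$ be a smooth radial map that is the identity on the ball of radius $2R$, takes values in the ball of radius $3R$, and has first and second derivatives bounded by $1$ and $C/R$. For a uniformly random linear isometry $V:\mathcal Y\to\mathbb R^d$, set
\[f_i(x)\coloneqq\tilde F_i\big(V^*\Theta_R(x)\big)+\tfrac12\big(\|x\|-R\big)_+^2.\]
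The composition changes the curvature bounds in (a) by at most $CW/R\le C$. So, for an absolute constant $C_1$, each $f_i$ is $C_1\omega$-weakly convex and $C_1\sqrt{n/\omega}$-smooth, and $f(0)-f^\star\le C_1T\log n$.

Suppose that $\|\nabla f(x)\|\le\varepsilon_0/4$. Then $\|x\|<2R$, since otherwise $\|\nabla f(x)\|\ge R-W\ge1$. With $u\coloneqq V^*x=V^*\Theta_R(x)$, we have $\nabla f(x)=V\nabla\tilde F(u)+\alpha x$ for some $\alpha\ge0$. Projecting onto the range of $V$ and its complement gives
\[\|\nabla\tilde F(u)+\alpha u\|\le\varepsilon_0/4,\qquad\alpha\|x-Vu\|\le\varepsilon_0/4.\]
The first inequality and (b) imply $\|u\|<R_0$. If $\alpha>0$, then $\|x\|>2R_0$, so $\|u\|\le\|x-Vu\|$. In either case $\|\nabla\tilde F(u)\|\le\varepsilon_0/2$, and so $\|\nabla F(u)\|\le\varepsilon_0$. Since $z^T=0$ on $E(T,I,I)$, Lemma~\ref{lem:grad} yields
\begin{equation}\label{eq:far}
\|\nabla f(x)\|\le\varepsilon_0/4\quad\Longrightarrow\quad\dist\big(V^*\Theta_R(x),E(T,I,I)\big)\ge\tfrac14.
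\end{equation}

\textbf{One block per pass.} Fix the random seed of the algorithm and of the orders. Consider a visit to $i$ in pass $t$, and let $S$ be the set of indices of $I$ visited earlier in that pass. Assign to the visit the subspace
\[E\coloneqq E(t,S,S)\quad\text{if }i\notin I,\qquad E\coloneqq E(t,S\cup\{i\},S)\quad\text{if }i\in I.\]
No index is visited twice in a pass, so $i\notin S$ and \eqref{eq:flat} applies. The assigned subspaces increase along the run and are contained in $E(T,I,I)$.

Run the algorithm against an auxiliary oracle, which during this visit replaces $\tilde F_i$ by $\tilde F_i\circ P_E$. In this run, the history, the assigned subspaces so far and the next query $x$ are determined by the restriction $V|_E$. Conditionally on them and on $V|_E$, the restriction $V|_{E^\perp}$ is a uniform isometry into $(VE)^\perp$. Therefore
\[\E\dist\big(V^*\Theta_R(x),E\big)^2\le\frac{9R^2\dim\mathcal Y}{d-\dim\mathcal Y}.\]
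The same bound holds for the output, with the last assigned subspace.

Choose $d$ so large that, by Markov's inequality and a union bound, these at most $Q+1$ distances are all smaller than $\delta$ with probability at least $\frac12$. On this event, \eqref{eq:flat} shows by induction that the auxiliary and true runs coincide. Then \eqref{eq:far} gives $\|\nabla f(\tilde x)\|>\varepsilon_0/4$. Averaging over the seed, we find a fixed $V$ with $\E\sq{\nabla f(\tilde x)}\ge\varepsilon_0^2/32$.

\textbf{Scaling.} Replace each $f_i$ by $x\mapsto(\lambda r^2/C_1)f_i(x/r)$, where $r^2\coloneqq\Delta/(\lambda T\log n)$, and apply the above argument to the correspondingly rescaled algorithm. The weak convexity constant becomes $\lambda\omega=\tau$. The smoothness constant becomes $\lambda\sqrt{n/\omega}=\sqrt{n\lambda^3/\tau}\le L$, and the initial gap is at most $\Delta$. The expected squared gradient at the output is at least
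\[\frac{\lambda^2r^2\varepsilon_0^2}{32C_1^2}=\frac{c\,\lambda\Delta}{T\log n}.\]
This proves the theorem.\qed

\end{document}
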